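# Choosing Subgroups to Identify Causal Effects in MPDAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect that is not identifiable from a maximally oriented partially directed acyclic graph (MPDAG) can become identifiable within subgroups. We ask when such subgroups exist and how to choose them. We show that the minimal conditioning sets that identify the effect are the minimal vertex cuts in one undirected graph, so that a cheapest set can be found in polynomial time. When the available variables contain no cut, there are distributions under which every stratification by these variables, including any data-dependent score, leaves the effect unidentified for almost the whole population. The same criterion shows which variables a trial should record in place of an unmeasured outcome.

## 1 Introduction

Does regular exercise lower blood pressure? Observational data may be unable to say, because they may not reveal whether exercise changes body weight or body weight changes exercise. Yet both explanations may agree on the blood pressure, under an exercise program, of people with a given weight and age. A researcher whose effect is not identifiable can therefore ask whether there are finer subgroups in which it is. We answer this question when there are no latent variables and the causal graph is known up to an MPDAG (Meek, 1995a).

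Earlier work in this setting takes the query as fixed. Perković (2020) characterizes the identifiable total effects. LaPlante and Perković (2025) give a complete algorithm, `CIDM`, for the conditional effect $f(\mathbf y\mid do(\mathbf x),\mathbf z)$ with a given $\mathbf Z$. When identification fails, the usual response is to list the possible effects (Maathuis et al., 2009; Guo and Perković, 2021).

LaPlante and Perković (2025) also show that the choice of $\mathbf Z$ matters. Conditioning only on variables unaffected by treatment never changes identifiability (their Proposition 5). Other variables can create it or destroy it (their Examples 6 and 14), as Shpitser and Pearl (2006) observed for graphs with latent variables. So one cannot simply condition on everything, and there are exponentially many sets to try.

Related work selects variables for other purposes. Vertex cuts in moral graphs yield d-separators and adjustment sets (Tian et al., 1998; van der Zander et al., 2019; Smucler et al., 2022), but adjustment sets exist only for effects that are already identifiable. Akbari et al. (2022) select interventions that identify an effect in a known graph with latent variables, and show that this is NP-hard. We know of no earlier method that selects a conditioning set to make an effect identifiable in an equivalence class.

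We give three main results. Theorem 3 characterizes the minimal identifying sets as vertex cuts. Theorem 7 shows that when no cut exists, no other way of forming subgroups succeeds. Theorem 8 applies the criterion to surrogate outcomes.

Section 2 fixes notation. Section 3 presents the criterion and an algorithm. Sections 4 and 5 treat arbitrary subgroups and surrogate outcomes, and Section 6 discusses limitations. The supplement contains all remaining proofs.

## 2 Preliminaries

**Graphs.** We write $\mathcal G_{\mathbf S}$ for the subgraph induced by $\mathbf S$, and $\mathrm{Pa}$, $\mathrm{An}$, $\mathrm{De}$ for parents, ancestors, and descendants. Every node is its own ancestor and descendant. The *possible parents* $\mathrm{PossPa}(V,\mathcal G)$ are the nodes $U$ with $U\to V$ or $U-V$. An *unshielded collider* is a triple $U\to C\gets U'$ with $U,U'$ non-adjacent. The *moral graph* of a directed acyclic graph (DAG) joins two nodes if they are adjacent or have a common child.

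**MPDAGs.** An MPDAG $\mathcal G$ on $\mathbf V$ represents the set $[\mathcal G]$ of DAGs that have its adjacencies and unshielded colliders and contain its directed edges. Each undirected edge takes both orientations in $[\mathcal G]$. A CPDAG is an MPDAG that represents a whole Markov equivalence class.

**Paths and Cycles.** A path $\langle V_0,\dots,V_k\rangle$ is *possibly causal* if $\mathcal G$ has no edge $V_i\gets V_j$ with $i<j$ (Perković et al., 2017). By acyclicity, a path that is directed in some $\mathcal D\in[\mathcal G]$ is possibly causal. A cycle is *partially directed* if it has a directed edge and all its directed edges point the same way around it. CPDAGs have no such cycles. We allow paths of length zero.

**The Selection Problem.** Fix disjoint sets of treatments $\mathbf X$ and outcomes $\mathbf Y$, and let $\mathbf W=\mathbf V\setminus\mathbf X$. A path is *proper* if only its first node is in $\mathbf X$. Fix also $\mathbf I\subseteq\mathbf R\subseteq\mathbf W\setminus\mathbf Y$. The variables in $\mathbf I$ define the subgroups of initial interest, and those in $\mathbf R$ are available for refining them. Either set may be empty. Let $\mathbf T=\mathbf Y\cup\mathbf I$.

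**Densities and Identifying Sets.** Let $f$ be a positive density that is *Markov* to $\mathcal G$, meaning that it factorizes along the DAGs in $[\mathcal G]$. If $\mathcal D\in[\mathcal G]$ is the causal DAG, then the density of $\mathbf W$ under $do(\mathbf x)$ is

$$g_{\mathcal D}(\mathbf w)=\prod_{V\in\mathbf W}f\big(v\mid \mathrm{pa}(v,\mathcal D)\big).\tag{1}$$

A set $\mathbf Z\subseteq\mathbf W\setminus\mathbf Y$ is *identifying* if, for all state spaces, all $f$, and all $\mathbf x$, the conditional effect $g_{\mathcal D}(\mathbf y\mid\mathbf z)$ is the same for every $\mathcal D\in[\mathcal G]$. We seek an identifying set with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$.

## 3 Identifying Sets

Conditioning on a new variable can open colliders and can make further undirected edges relevant. Nevertheless, one graph and one node set, both computed before any variable is chosen, describe every minimal solution.

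### 3.1 Cut Criterion

**Definition 1 (Anterior Graph).** Let $\mathbf A$ be the set of nodes with a path to $\mathbf T$ in $\mathcal G_{\mathbf W}$ on which each edge is undirected or points toward $\mathbf T$. The *anterior graph* $\mathcal M$ is the undirected graph on $\mathbf A$ that joins $U$ and $U'$ if they are adjacent in $\mathcal G$, or if $\mathcal G$ has an unshielded collider $U\to C\gets U'$ with $C\in\mathbf A$. We call edges of the second kind *added*.

**Definition 2 (Exposed Set).** A treatment $X\in\mathbf X$ *reaches* $\mathbf S\subseteq\mathbf W$ if some proper possibly causal path from $X$ to $\mathbf S$ starts with an undirected edge. Let $\mathbf N_X=\mathrm{PossPa}(X,\mathcal G)\cap\mathbf A$, and define

$$\mathbf Q_1=\bigcup_{X\text{ reaches }\mathbf T}\mathbf N_X,\qquad\qquad \mathbf Q=\bigcup_{X\text{ reaches }\mathbf T\cup\mathbf Q_1}\mathbf N_X .$$

We call $\mathbf Q$ the *exposed set*.

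A set $\mathbf Z\subseteq\mathbf W\setminus\mathbf Y$ *cuts* $\mathbf S$ if every path from $\mathbf Y$ to $\mathbf S$ in $\mathcal M$ contains a node of $\mathbf Z$, possibly as its last node. In particular, nothing cuts a set that meets $\mathbf Y$.

**Theorem 3 (Cut Criterion).**

1. *Every identifying set that contains $\mathbf I$ cuts $\mathbf Q$.*
2. *Every set that is inclusion-minimal among those that contain $\mathbf I$ and cut $\mathbf Q$ is identifying.*

*Hence there is an identifying set between $\mathbf I$ and $\mathbf R$ if and only if $\mathbf R$ cuts $\mathbf Q$.*

**Proof Sketch.** The proof is in Appendix C. The DAGs in $[\mathcal G]$ are connected by covered edge reversals, and each reversal changes at most one factor of (1), up to refactorization. For part 2, we show that a minimal cut separates $\mathbf Y$ from every changed factor that could matter. Part 1 follows from the construction in Section 4. ∎

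Taking $\mathbf R=\mathbf I$ shows that $\mathbf I$ is identifying exactly when it cuts $\mathbf Q$. So the decision that `CIDM` reaches iteratively is a single separation test. Our proof does not use the completeness of `CIDM`.

### 3.2 Examples

**Example 1 (Repairing a Query).** Let $\mathcal G$ contain $X-Z$ and $X\to Y\gets Z$, and let $V$ be a parent of all three nodes. `CIDM` fails for the effect of $X$ on $Y$ given $Z$ (LaPlante and Perković, 2025, Example 9). Here $\mathbf Q=\{Z,V\}$, and both nodes are adjacent to $Y$. So $\{Z,V\}$ is the only identifying set.

**Example 2 (Several Solutions).** Let $\mathcal G$ consist of $B_1-X-B_2$, $\;B_1\to C\gets B_2$, and $C\to Y\gets X$. With $\mathbf I=\emptyset$, we have $\mathbf Q=\{B_1,B_2\}$. The minimal identifying sets are $\{C\}$ and $\{B_1,B_2\}$.

**Example 3 (The Second Round).** Let $\mathcal G$ consist of $X_1-Z-Y$, $\;Z-X_2$, and $Y\to X_2$, with $\mathbf X=\{X_1,X_2\}$ and $\mathbf I=\emptyset$. Only $X_1$ reaches $Y$, so $\mathbf Q_1=\{Z\}$. But $X_2$ reaches $Z$, so $\mathbf Q=\{Z,Y\}$ and no set is identifying. Conditioning on $Z$ resolves the ambiguity at $X_1$ but creates one at $X_2$, since some DAG in $[\mathcal G]$ contains $Y\to Z\gets X_2$. Thus Definition 2 needs two rounds. By Theorem 3, it never needs a third.

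### 3.3 Selection Algorithm

> **Algorithm 1: Cheapest Identifying Set**
>
> **Input:** $\mathcal G,\mathbf X,\mathbf Y,\mathbf I,\mathbf R$, and positive costs on $\mathbf R\setminus\mathbf I$.
>
> 1. Compute $\mathcal M$ and $\mathbf Q$. If $\mathbf R$ does not cut $\mathbf Q$, return FAIL.
> 2. Delete $\mathbf I$ from $\mathcal M$. Join a source to $\mathbf Y$ and a sink to $\mathbf Q\setminus\mathbf I$. Give nodes outside $\mathbf R$ infinite cost.
> 3. Return the union of $\mathbf I$ and a minimum-cost vertex cut between the source and the sink.

**Theorem 4 (Soundness and Completeness).** *Algorithm 1 runs in polynomial time. It returns a cheapest identifying set between $\mathbf I$ and $\mathbf R$ whenever one exists, and FAIL otherwise.*

One might instead keep as many variables of $\mathbf R$ as possible. This problem is harder.

**Proposition 5 (Largest Identifying Set).** *Finding a largest identifying set between $\mathbf I$ and $\mathbf R$ is NP-hard, even with one treatment, one outcome, and one undirected edge.*

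Both proofs are in Appendix C.

## 4 Arbitrary Subgroups

Subgroups need not be defined by the exact values of some variables. A researcher could use thresholds, decision trees, or scores fitted to the data. We show that these cannot repair a FAIL.

A *stratification* is a label $L$, computed from $\mathbf R$ and possibly independent random noise, that determines the value of $\mathbf I$. The labeling rule may depend on $f$ and $\mathbf x$. Each value $\ell$ is a *subgroup*. Two DAGs $\mathcal D,\mathcal D'$ *agree on* $\ell$ if $g_{\mathcal D}(\mathbf y\mid\ell)=g_{\mathcal D'}(\mathbf y\mid\ell)$. Let $d_{\mathbf S}$ be the total variation distance between $g_{\mathcal D}(\mathbf s)$ and $g_{\mathcal D'}(\mathbf s)$.

**Lemma 6.** *For every stratification, the subgroups on which $\mathcal D$ and $\mathcal D'$ agree have total probability at most $d_{\mathbf R}+1-d_{\mathbf T}$ under $g_{\mathcal D}$.*

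**Proof of Lemma 6.** Let $\Lambda$ be the set of these subgroups. Since $L$ determines $\mathbf I$, the two DAGs give the same law of $\mathbf T$ given each $\ell\in\Lambda$. Therefore

$$1-d_{\mathbf T}=\int\min\{g_{\mathcal D}(\mathbf t),g_{\mathcal D'}(\mathbf t)\}\,d\mathbf t\;\ge\int_\Lambda\min\{g_{\mathcal D}(\ell),g_{\mathcal D'}(\ell)\}\,d\ell\;\ge\; g_{\mathcal D}(\Lambda)-d_{\mathbf R}.$$

The last step holds because computing $L$ from $\mathbf R$ cannot increase total variation distance. ∎

**Theorem 7 (All or Nothing).**

1. *Suppose $\mathbf R$ cuts $\mathbf Q$. Then there is one stratification under which all DAGs in $[\mathcal G]$ agree on all subgroups, for every $f$ and $\mathbf x$. Further, $d_{\mathbf T}\le d_{\mathbf R}$ always holds.*
2. *Suppose $\mathbf R$ does not cut $\mathbf Q$, and let $\eta>0$. Then there are finite state spaces, a positive $f$ that is Markov and faithful to $\mathcal G$, a value $\mathbf x$, and DAGs $\mathcal D,\mathcal D'\in[\mathcal G]$ such that*
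$$d_{\mathbf R}<\eta\qquad\text{and}\qquad d_{\mathbf T}>1-\eta .$$
*For every stratification, the subgroups on which these DAGs agree have total probability less than $2\eta$ under $g_{\mathcal D}$.*

**Proof Sketch.** Part 1 follows from Theorem 3 and Lemma 6, with an identifying set as the label. Part 2 is proved in Appendix D. There we hide a parity that $\mathbf T$ determines and $\mathbf R$ does not. If $\mathbf R$ fails to cut $\mathbf Q_1$, one edge reversal biases this parity and leaves the law of $\mathbf R$ unchanged. Otherwise we use two treatments, tuned so that their contributions cancel on $\mathbf R$ but not on $\mathbf T$. ∎

## 5 Surrogate Outcomes

Suppose a trial assigns $\mathbf X$ and records $\mathbf R$, but ends before $\mathbf Y$ is observed. For an identifying set $\mathbf Z$ between $\mathbf I$ and $\mathbf R$, and any bounded $\varphi$,

$$\mathbb E[\varphi(\mathbf T)\mid do(\mathbf x)]=\mathbb E[m_{\mathbf Z}\mid do(\mathbf x)],\qquad\text{where}\quad m_{\mathbf Z}=\mathbb E[\varphi(\mathbf T)\mid do(\mathbf x),\mathbf Z].\tag{2}$$

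The function $m_{\mathbf Z}$ is computable from $f$, and the trial supplies its mean. This is a version of the surrogate index of Athey et al. (2019); see also Prentice (1989). It permits direct effects, because our observational data include the treatment. Tikka and Karvanen (2019) give sufficient conditions for identification from surrogate outcomes in a known graph with latent variables.

For a trial arm $do(\mathbf x)$ considered alone, Theorem 7 shows that (2) applies whenever any method has a uniform guarantee. If $\mathbf R$ does not cut $\mathbf Q$, two models can share $f$ and give nearly identical trial data while their laws of $\mathbf T$ are nearly disjoint.

We now allow exact knowledge of every arm. Call $\mathbf R$ a *sufficient surrogate* if $f(\mathbf v)$ and the densities $f(\mathbf r\mid do(\mathbf x'))$, for all values $\mathbf x'$, always determine $f(\mathbf y\mid do(\mathbf x),\mathbf i)$.

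**Theorem 8 (Surrogate Criterion).** *For $\mathbf R$ to be a sufficient surrogate, it is sufficient that it cuts $\mathbf Q$ and necessary that it cuts $\mathbf Q_1$. If there is one treatment, or if $\mathcal G$ has no partially directed cycle, then $\mathbf Q=\mathbf Q_1$. In these cases, which include all CPDAGs, $\mathbf R$ is a sufficient surrogate if and only if it contains an identifying superset of $\mathbf I$.*

In Example 1, a trial must therefore record the baseline variable $V$ as well as $Z$, even though treatment is randomized.

Among the identifying sets, one is always the most precise. Suppose $\mathbf R$ cuts $\mathbf Q$. Let $\mathbf R'$ consist of the nodes of $\mathbf R$ that have a path to $\mathbf Q$ in $\mathcal M$ with no other node in $\mathbf R$. This set cuts $\mathbf Q$, since it contains the last node of $\mathbf R$ on every path from $\mathbf Y$ to $\mathbf Q$. Let $\mathbf O$ be a minimal set between $\mathbf I$ and $\mathbf I\cup\mathbf R'$ that cuts $\mathbf Q$. Smucler et al. (2022) use an extremal cut in a similar way for adjustment.

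**Proposition 9 (Most Precise Index).** *The set $\mathbf O$ is identifying. For every identifying $\mathbf Z$ between $\mathbf I$ and $\mathbf R$, and all $f,\mathbf x,\mathcal D,\varphi$, we have $\mathrm{Var}(m_{\mathbf O})\le\mathrm{Var}(m_{\mathbf Z})$ under $g_{\mathcal D}$.*

Theorem 8 and Proposition 9 are proved in Appendix E. In Example 2, $\{C\}$ is the smallest choice, while $\{B_1,B_2\}$ is the most precise.

**Example 4 (Borrowing Across Arms).** The last claim of Theorem 8 needs its assumption. In Example 3, no set is identifying, but $\{Z\}$ is a sufficient surrogate. Write $q(z\mid x_1,x_2)=f(z\mid do(x_1,x_2))$. Then

$$f(y\mid do(x_1,x_2))=f(y)+\int f(y\mid z)\Big[q(z\mid x_1,x_2)-\int f(x_1')\,q(z\mid x_1',x_2)\,dx_1'\Big]dz .$$

If $X_1\to Z$, the bracket equals $f(z\mid x_1)-f(z)$, and both sides equal $f(y\mid x_1)$. Otherwise the bracket vanishes, and both sides equal $f(y)$.

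## 6 Discussion

We have treated the conditioning set of a causal effect as something to be chosen. This gave

- a complete criterion and a polynomial-time algorithm for choosing it in any MPDAG (Theorems 3 and 4),
- a proof that no other stratification succeeds when the algorithm fails (Theorem 7), and
- a criterion for surrogate outcomes, with a most precise index (Theorem 8 and Proposition 9).

Our results assume no latent variables. The negative results are worst-case statements over unrestricted state spaces, so fewer variables may suffice at a particular distribution or in a parametric model. Also, when $\mathbf Z$ is affected by treatment, the subgroup $\mathbf Z=\mathbf z$ can contain different individuals under different treatments. This matters when comparing treatments within a subgroup, but not for (2).

One case of the surrogate problem remains open. With several treatments, a partially directed cycle, and data from every arm, we do not know the exact criterion when $\mathbf R$ cuts $\mathbf Q_1$ but not $\mathbf Q$.

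---

# Supplement

## A Existing Results

An edge $U\to V$ is *covered* in $\mathcal D$ if $\mathrm{Pa}(V,\mathcal D)=\mathrm{Pa}(U,\mathcal D)\cup\{U\}$.

**Lemma 10** (Chickering, 1995). *Reversing a covered edge gives a Markov equivalent DAG. Any two Markov equivalent DAGs are joined by a sequence of covered edge reversals that reverses each edge on which they differ once, and reverses no other edge.*

If both DAGs are in $[\mathcal G]$, the whole sequence is therefore in $[\mathcal G]$. Teh (2026) uses such sequences to study transportability in MPDAGs.

**Lemma 11** (LaPlante and Perković, 2025, Lemma 42, applied to $\{X\}$, $\mathbf S$, and $\mathbf X\setminus\{X\}$). *If $X$ reaches $\mathbf S$, then $\mathcal G$ has a proper path from $X$ to some $S\in\mathbf S$ that starts with an edge $X-B$ and takes the forms $X\to B\to\dots\to S$ and $X\gets B\to\dots\to S$ in two DAGs of $[\mathcal G]$. Possibly $B=S$.*

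**Lemma 12** (Meek, 1995b). *Fix a DAG and finite state spaces with at least two states each. For Lebesgue-almost every choice of conditional probabilities, the distribution is faithful: its conditional independences are exactly the d-separations of the DAG.*

## B Results on Edge Reversals

A *flip* of $X\in\mathbf X$ is a triple $(\mathcal D,X,B)$ such that $B\in\mathbf W$, the edge $X-B$ is in $\mathcal G$, and $X\to B$ is covered in $\mathcal D\in[\mathcal G]$. Reversing this edge gives $\mathcal D^*\in[\mathcal G]$, and $\mathcal D^*_{\mathbf W}=\mathcal D_{\mathbf W}$. Define

$$\mathbf P=\mathrm{Pa}(X,\mathcal D)\cap\mathbf W=\mathrm{Pa}(B,\mathcal D_{\mathbf W}),\qquad \mathbf F=\mathbf P\cup\{B\}=\mathrm{Pa}(X,\mathcal D^*)\cap\mathbf W .$$

We call $\mathbf F$ the *family* of the flip. The flip is *live* if $B\in\mathrm{An}(\mathbf T,\mathcal D_{\mathbf W})$. It is *idle* if $B\in\mathbf A$ and it is not live. For an idle flip, let $\Delta=\mathrm{De}(B,\mathcal D_{\mathbf W})\cap\mathbf A$, which is disjoint from $\mathbf T$. Subscripts and primes on a flip carry over to $\mathbf P$, $\mathbf F$, and $\Delta$.

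**Lemma 13.** *Every edge $X-B$ with $X\in\mathbf X$ and $B\in\mathbf W$ belongs to a flip $(\mathcal D,X,B)$. Further, $X$ reaches $\mathbf S$ if and only if it has a flip with $B\in\mathrm{An}(\mathbf S,\mathcal D_{\mathbf W})$.*

**Proof of Lemma 13.** Apply Lemma 10 to a DAG with $X\to B$ and a DAG with $X\gets B$, and stop just before this edge is reversed. This gives a flip. If $X$ reaches $\mathbf S$, use the two DAGs of Lemma 11. They share a directed path from $B$ to $\mathbf S$ in $\mathbf W$, which the sequence preserves. Conversely, a flip with $B\in\mathrm{An}(\mathbf S,\mathcal D_{\mathbf W})$ gives a proper path from $X$ through $B$ to $\mathbf S$ that is directed in $\mathcal D$, and so possibly causal. ∎

**Lemma 14.** *For every $\mathcal D\in[\mathcal G]$, the set $\mathbf A$ contains its ancestors in $\mathcal D_{\mathbf W}$, and $\mathcal M$ is the moral graph of $\mathcal D_{\mathbf A}$. The endpoints of any added edge have a common child in $\mathcal G$ that lies in $\mathrm{An}(\mathbf T,\mathcal G_{\mathbf W})$.*

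**Proof of Lemma 14.** The first two claims hold because parents in $\mathcal D$ are possible parents in $\mathcal G$, and the two graphs have the same unshielded colliders.

Let $U,U'$ be the endpoints of an added edge. Among the paths in Definition 1 that start at a common child of $U$ and $U'$, take a shortest one, $\langle C_0,\dots,C_m\rangle$.

Suppose it starts with $C_0-C_1$. Some DAG in $[\mathcal G]$ has $C_1\to C_0$, so $C_1$ is adjacent to both $U$ and $U'$. Another has $C_0\to C_1$, and by acyclicity it has $U\to C_1\gets U'$. This collider is unshielded and so is in $\mathcal G$, which contradicts the choice of path.

Suppose the path contains $C_{i-1}\to C_i-C_{i+1}$. The same two orientations show that $C_{i-1}$ is a possible parent of $C_{i+1}$, so the path can be shortened. Hence the path is directed. ∎

It follows that the family of a live or idle flip of $X$ is a clique in $\mathcal M$ and is contained in $\mathbf N_X$.

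**Lemma 15 (Exit Lemma).** *For an idle flip, every node outside $\Delta$ that is adjacent to $\Delta$ in $\mathcal M$ lies in $\mathbf P$.*

**Proof of Lemma 15.** No node of $\Delta$ is an ancestor of $\mathbf T$ in $\mathcal D_{\mathbf W}$. By Lemma 14, no added edge touches $\Delta$. So if $U\notin\Delta$ is adjacent in $\mathcal M$ to $C\in\Delta$, they are adjacent in $\mathcal D$, and the edge must be $U\to C$.

If $C\ne B$, let $C'\in\Delta$ precede $C$ on a directed path from $B$ in $\mathcal D_{\mathbf W}$. Then $U$ and $C'$ have the common child $C$, so they are adjacent in $\mathcal M$. Repeating this argument along the path gives $U\to B$. ∎

**Lemma 16.** *Suppose $\mathcal M$ has a path from $U\in\mathbf N_X$ to $\mathbf Y$ with no other node in $\mathbf N_X$.*

1. *If $X$ reaches $\mathbf T$, then $U$ is in the family of a live flip of $X$.*
2. *Otherwise, $U\in\mathbf P$ for every flip of $X$.*

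**Proof of Lemma 16.** If $U\to X$ is in $\mathcal G$, then $U\in\mathbf P$ for every flip of $X$, and both claims follow from Lemma 13.

If $U-X$ is in $\mathcal G$, take a flip $(\mathcal D,X,U)$. Were it idle, the path would leave $\Delta$ through a node of $\mathbf P\subseteq\mathbf N_X$, which is excluded. So the flip is live, $X$ reaches $\mathbf T$, and claim 1 holds. ∎

## C Proofs for Section 3: Identifying Sets

**Proof of Theorem 3.**

**Part 1.** Suppose $\mathbf Z\supseteq\mathbf I$ does not cut $\mathbf Q$. Apply part 2 of Theorem 7 with $\mathbf R=\mathbf Z$, $L=\mathbf Z$, and $\eta=1/2$. It follows that $\mathbf Z$ is not identifying. The proof of that part, in Appendix D, does not use Theorem 3.

**Part 2.** Let $\mathbf Z$ be minimal, so that $\mathbf Z\subseteq\mathbf A$. By Lemma 10, it suffices to show that a covered edge reversal within $[\mathcal G]$ preserves $g_{\mathcal D}(\mathbf y\mid\mathbf z)$.

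If both endpoints are in $\mathbf X$, no factor of (1) changes. If both are in $\mathbf W$, the product of their two factors is their joint density given their common parents, which is unchanged. So consider a flip $(\mathcal D,X,B)$. It changes only the factor of $B$, which is a function of $\mathbf F$ once $\mathbf x$ is fixed. If $B\notin\mathrm{An}(\mathbf Y\cup\mathbf Z,\mathcal D_{\mathbf W})$, this factor integrates out. We therefore assume that $B$ is such an ancestor, so $B\in\mathbf A$.

It suffices to show that $\mathbf Z$ cuts $\mathbf F$. Indeed, by Lemma 14, $g_{\mathcal D}(\mathbf a)$ is the product of the factors of the nodes in $\mathbf A$, and each factor is a function of a clique of $\mathcal M$. So $g_{\mathcal D}(\mathbf y\mid\mathbf z)$ depends only on the factors whose cliques meet a component of $\mathcal M_{\mathbf A\setminus\mathbf Z}$ that meets $\mathbf Y$.

If $X$ reaches $\mathbf T\cup\mathbf Q_1$, then $\mathbf F\subseteq\mathbf Q$ and we are done. Otherwise, by Lemma 13, the flip is idle and $\Delta\cap\mathbf Q_1=\emptyset$. Also, $\Delta$ contains some $Z_0\in\mathbf Z\setminus\mathbf I$.

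By minimality, $\mathcal M$ has a path from $\mathbf Y$ to $\mathbf Q$ that avoids $\mathbf Z\setminus\{Z_0\}$. Let $p$ be a shortest one. It contains $Z_0$, has no chord, and meets $\mathbf Q$ only at its last node $U$. If $U\notin\Delta$, then by Lemma 15, $p$ meets the clique $\mathbf P$ both before and after $Z_0$, which gives a chord. So $U\in\Delta$.

Since $U\in\mathbf Q\setminus\mathbf Q_1$, we have $U\in\mathbf N_{X'}$ for a treatment $X'$ that reaches $\mathbf Q_1$ but not $\mathbf T$. By Lemma 13, there is an idle flip $(\mathcal D',X',B')$ with $\Delta'\cap\mathbf Q_1\neq\emptyset$. Applying Lemma 16 to $p$ gives $U\in\mathbf P'$.

Thus $\mathcal D'_{\mathbf A}$ has a directed path $U\to B'\to\cdots$ that ends in $\mathbf Q_1$. This path starts in $\Delta$ and ends outside it, and all its nodes after $U$ are in $\Delta'$. By Lemma 15, its first node outside $\Delta$ lies in $\mathbf P\cap\Delta'$. So the clique $\mathbf F$ meets $\Delta'$, and Lemma 15 gives $\mathbf F\subseteq\Delta'\cup\mathbf P'$. By that lemma again, every path from $\mathbf Y$ to $\mathbf F$ meets $\mathbf P'\subseteq\mathbf Q$. Hence it meets $\mathbf Z$. ∎

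**Proof of Theorem 4.** Costs are positive, so a cheapest superset of $\mathbf I$ that cuts $\mathbf Q$ is minimal. Correctness follows from Theorem 3. Computing $\mathcal M$ and a minimum vertex cut takes polynomial time. It remains to decide whether $X$ reaches a set $\mathbf S$.

This holds if and only if $\mathcal G$ has a walk $V_1,\dots,V_k$ in $\mathbf W\setminus\mathrm{Pa}(X,\mathcal G)$ such that

- $X-V_1$ is in $\mathcal G$ and $V_k\in\mathbf S$,
- no edge of the walk has the form $V_i\gets V_{i+1}$, and
- $V_{i-1}$ and $V_{i+1}$ are distinct and non-adjacent for $1<i<k$.

Given a path as in Definition 2, delete $X$ and repeatedly delete the middle node of a triple whose ends are adjacent. This gives such a walk. Conversely, such a walk is directed in any $\mathcal D\in[\mathcal G]$ with $V_1\to V_2$, since $\mathcal D$ has no new unshielded colliders. So it is a possibly causal path. It contains no parent of $X$, so it remains possibly causal when $X$ is placed in front. A search over ordered pairs of adjacent nodes finds such a walk in $O(|\mathbf V|^3)$ time. ∎

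**Proof of Proposition 5.** We reduce from vertex cover. Take a graph with vertices $1,\dots,n$, with $m$ edges, and with a smallest vertex cover of size $k$. Start $\mathcal G$ with $X-B$ and $X\gets P\to B$. For each edge $e=\{i,j\}$ with $i<j$, add

$$P\to C_{ei}\gets U_e\to C_{ej}\gets Y,\qquad C_{ei}\to Z_i,\qquad C_{ej}\to Z_j .$$

The only undirected edge is covered in either orientation, so $\mathcal G$ is an MPDAG. Let $\mathbf I=\{B\}$, and let $\mathbf R$ consist of $B$ and all nodes $C_{ei}$ and $Z_i$.

For $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, apply Theorem 3 with $\mathbf Z$ in place of $\mathbf I$. The exposed set is $\{B,P\}$. So $\mathbf Z$ is identifying exactly when it separates $Y$ from $P$ in the moral graph of the ancestors of $\{Y\}\cup\mathbf Z$.

If both children of some $U_e$ are such ancestors, this graph contains $P-U_e-Y$. So for each $e$, an identifying set omits both $C_{ei}$ and $Z_i$ for some $i\in e$. It therefore omits at least $m+k$ nodes of $\mathbf R$.

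Conversely, omit $Z_i$ for each $i$ in a smallest cover, and for each $e$ omit one $C_{ei}$ with $i$ in that cover. The omitted nodes are not ancestors of $\{Y\}\cup\mathbf Z$. After $\mathbf Z$ is deleted, the moral graph contains only $P$, $Y$, and the nodes $U_e$. Its only edges join each $U_e$ to exactly one of $P$ and $Y$. So $\mathbf Z$ is identifying, and the largest identifying set has size $|\mathbf R|-m-k$. ∎

## D Proofs for Section 4: Arbitrary Subgroups

Let $\mathbf K$ be the set of nodes joined to $\mathbf Y$ by a path in $\mathcal M$ that avoids $\mathbf R$. Thus $\mathbf R$ cuts a set exactly when that set is disjoint from $\mathbf K$.

### D.1 Main Result

**Proof of Theorem 7, part 2.** Lemmas 17, 20, and 21 below give two DAGs, a value $\mathbf x$, and a family of Markov densities on fixed finite state spaces, indexed by $\varepsilon\in[0,1/2)$. These densities are positive for $\varepsilon>0$. The two interventional laws have limits as $\varepsilon\to0$, and the limits satisfy $d_{\mathbf R}=0$ and $d_{\mathbf T}>0$.

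Take $n$ independent copies of the model, so that each node, including each treatment, holds $n$ coordinates. The density remains Markov to $\mathcal G$, and the interventional laws are $n$-fold products. The total variation distance between $n$-fold products of distinct laws tends to one. So we can fix $n$ such that the limits satisfy $d_{\mathbf R}=0$ and $d_{\mathbf T}>1-\eta$.

For small $\varepsilon>0$, both required inequalities then hold. They are strict, so Lemma 12 lets us perturb $f$ to be faithful. Lemma 6 gives the claim about stratifications. ∎

### D.2 Supporting Results

**Lemma 17 (Two Obstructions).**

1. *If $\mathbf K$ meets $\mathbf Q_1$, there is a live flip $(\mathcal D_1,X_1,B_1)$ with $\mathbf F_1\cap\mathbf K\ne\emptyset$.*
2. *If $\mathbf K$ meets $\mathbf Q$ but not $\mathbf Q_1$, there are a live flip $(\mathcal D_1,X_1,B_1)$ and an idle flip $(\mathcal D_2,X_2,B_2)$ with $X_1\ne X_2$, $\;\mathbf P_2\cap\mathbf K\ne\emptyset$, and $\mathbf F_1\cap\Delta_2\ne\emptyset$.*

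**Proof of Lemma 17.** For claim 1, let $X_1$ reach $\mathbf T$, with $\mathbf N_{X_1}\cap\mathbf K\neq\emptyset$. Take a path within $\mathbf K$ from $\mathbf N_{X_1}$ to $\mathbf Y$, and apply Lemma 16 to its last node in $\mathbf N_{X_1}$.

For claim 2, some $X_2$ reaches $\mathbf Q_1$ but not $\mathbf T$, and has $\mathbf N_{X_2}\cap\mathbf K\ne\emptyset$. By Lemma 13, it has an idle flip such that $\Delta_2$ meets $\mathbf N_{X_1}$ for some $X_1$ that reaches $\mathbf T$. In particular, $X_1\ne X_2$. Applying Lemma 16 as above, now to $X_2$, gives a node $J\in\mathbf P_2\cap\mathbf K$.

Walk in $\mathcal M$ from $\mathbf N_{X_1}\cap\Delta_2$ to $B_2$ within $\Delta_2$, then to $J$, and then to $\mathbf Y$ within $\mathbf K$. The last node of this walk in $\mathbf N_{X_1}$ is not in $\mathbf K$, so it is in $\Delta_2$. By Lemma 16, it is in the family of a live flip of $X_1$. ∎

We build distributions from parities, as in the non-identifiability proofs of Shpitser and Pearl (2006). A *bit* takes the values $\pm1$, and the state of a node is the vector of bits placed on it. In a *bit process* on $\mathcal D_{\mathbf W}$, each bit is either a new fair bit or a product of some bits at parents of its node, multiplied by an independent error. Errors equal $-1$ with probability $\varepsilon$ unless stated otherwise. A product with one factor is a *copy*.

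A bit process is Markov to $\mathcal D_{\mathbf W}$, and it is positive when $\varepsilon>0$. The graphs $\mathcal D_{\mathbf W}$ for $\mathcal D\in[\mathcal G]$ share their adjacencies and unshielded colliders, so they are Markov equivalent. Hence independent processes built on different DAGs can be combined into one law that is Markov to all of them. We also give each node an unused fair bit, so that it has at least two states, and we ignore these bits below.

**Lemma 18 (Hidden Bit).** *Let $J\in\mathbf K$ and $\mathcal D\in[\mathcal G]$. There is a bit process on $\mathcal D_{\mathbf W}$ with a fair bit $\sigma$ at $J$ that is independent of $\mathbf R$ for every $\varepsilon$, and is a function of $\mathbf T$ when $\varepsilon=0$.*

**Proof of Lemma 18.** Take a shortest path in $\mathcal M$ from $J$ to $\mathbf Y$ within $\mathbf K$. Deleting its added edges splits it into segments. No segment has a collider in $\mathcal D$, since the neighbors of a collider would form a chord in $\mathcal M$. So each segment is directed away from one of its nodes. Place a new fair bit there and copy it along the segment. Let $\sigma$ be the segment bit at $J$.

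For each added edge on the path, take the common child given by Lemma 14. Place on it the product of the segment bits at the two endpoints, and copy this product along a directed path to $\mathbf T$. Where paths overlap, we use separate bits.

Negating all segment bits preserves the law and leaves the other bits unchanged. No segment meets $\mathbf R$, so $\sigma$ is fair and independent of $\mathbf R$. When $\varepsilon=0$, $\sigma$ is the product of the segment bit at the end of the path and all the bits delivered to $\mathbf T$. ∎

**Lemma 19 (Attaching Treatments).** *Let $f_0(\mathbf w)$ be positive and Markov to the graphs $\mathcal D_{\mathbf W}$. Take flips $(\mathcal D_j,X_j,B_j)$ of distinct treatments, and functions $h_j$ of $\mathbf F_j$ with $|h_j|<1$. Let every treatment be a bit. Then*

$$f(\mathbf w,\mathbf x)=2^{-|\mathbf X|}f_0(\mathbf w)\prod_j(1+x_jh_j)$$

*is a positive density that is Markov to $\mathcal G$. For every $\mathcal D\in[\mathcal G]$,*

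$$g_{\mathcal D}=f_0\,\lambda_{\mathcal D},\qquad\text{where}\quad\lambda_{\mathcal D}=\prod_j\frac{1+x_jh_j}{2f\big(x_j\mid\mathrm{pa}(x_j,\mathcal D)\big)}.\tag{3}$$

**Proof of Lemma 19.** With an empty product, the treatments are independent fair bits and $f$ is Markov to $\mathcal G$. Insert the factors one at a time. Before step $j$, the bit $X_j$ is independent of all other variables, so its factor along $\mathcal D_j^*$ is $1/2$. Since $\mathbf F_j\subseteq\mathrm{Pa}(X_j,\mathcal D_j^*)$, replacing this factor by $(1+x_jh_j)/2$ gives another density that factorizes along $\mathcal D_j^*$. Dividing $f$ by the factors of the treatments along $\mathcal D$ gives (3). ∎

The denominators in (3) are at least $1-\max|h_j|$. So when $f_0$ comes from bit processes, $g_{\mathcal D}$ has a limit as $\varepsilon\to0$. It is given by (3) on the support of the limiting $f_0$ and is zero elsewhere. Statements about $\varepsilon=0$ refer to this limit.

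**Lemma 20 (One Flip).** *In case 1 of Lemma 17, the model can be chosen so that $\mathcal D_1$ and $\mathcal D_1^*$ have $d_{\mathbf R}=0$ for every $\mathbf x$ and $\varepsilon$, and $d_{\mathbf T}>0$ at $\varepsilon=0$.*

**Proof of Lemma 20.** Apply Lemma 18 with $J\in\mathbf F_1\cap\mathbf K$. Independently, place a new fair bit $\kappa$ at $B_1$, and copy it along a directed path to $\mathbf T$ in $(\mathcal D_1)_{\mathbf W}$. Apply Lemma 19 with $h_1=\sigma\kappa/2$.

No node of $\mathbf P_1$ holds a copy of $\kappa$, so $\mathbb E[h_1\mid\mathbf P_1]=0$. By (3),

$$g_{\mathcal D_1}=f_0\,(1+x_1\sigma\kappa/2),\qquad g_{\mathcal D_1^*}=f_0 .$$

Under $f_0$, the bit $\sigma$ is fair and independent of $(\kappa,\mathbf R)$. So the two laws of $\mathbf R$ agree. At $\varepsilon=0$, the product $\sigma\kappa$ is a function of $\mathbf T$, and its two means differ by $1/2$. ∎

**Lemma 21 (Two Flips).** *In case 2 of Lemma 17, the model can be chosen so that two DAGs in $[\mathcal G]$ have $d_{\mathbf R}=0$ and $d_{\mathbf T}>0$ at $\varepsilon=0$ and $\mathbf x=(1,\dots,1)$.*

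**Proof of Lemma 21.**

**The model.** Apply Lemma 18 to $\mathcal D_2$ with $J\in\mathbf P_2\cap\mathbf K$. Place at $B_2$ a copy $\tau$ of $\sigma$ with error probability $1/4$, so that $\mathbb E[\sigma\tau]=1/2$. Copy $\tau$ along a directed path in $(\mathcal D_2)_{\mathbf W}$ to a node $U\in\mathbf F_1\cap\Delta_2$. Independently, add $\kappa$ and its copies as in Lemma 20.

Either $U=B_1$, or $U\to B_1$ is in $\mathcal D_1$. Follow the path from $U$ through $B_1$ to $\mathbf T$ along the copies of $\kappa$. By Lemma 15, it leaves $\Delta_2$ through a node of $\mathbf P_2$, and this node holds $\kappa$ or a copy. Thus each of $\mathbf F_1$ and $\mathbf F_2$ holds a version of $\tau$ and a version of $\kappa$. Let $h_j$ be $a_j$ times the product of these two bits in $\mathbf F_j$, where $a=(a_1,a_2)$ is small. Apply Lemma 19.

From now on, let $\varepsilon=0$, and let $\mathbb E$ refer to $f_0$. Write $\alpha=\tau\kappa$ and $\beta=\sigma\kappa$. Then $h_j=a_j\alpha$, and $\beta$ is a function of $\mathbf T$.

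**Reduction to two means.** A set $\mathbf S\subseteq\mathbf W$ holds some products of the independent fair bits of Lemma 18, and possibly $\tau$ or $\kappa$. By linear algebra modulo two, these products either determine $\sigma$ or are jointly independent of $(\sigma,\tau,\kappa)$. Hence, for functions of $(\sigma,\tau,\kappa)$, conditioning on $\mathbf S$ is the same as conditioning on a subset of these three bits. In particular,

$$\mathbb E[\alpha\mid\mathbf S]\in\{0,\ \alpha,\ \beta/2\}.\tag{4}$$

Let $\mathbf S=\mathrm{Pa}(X_1,\mathcal D)\cap\mathbf W$. The denominator for $X_1$ in (3) is $\mathbb E[1+h_1\mid\mathbf S]$ if $X_2$ is not a parent of $X_1$. Otherwise it is $\mathbb E[(1+h_1)(1+h_2)\mid\mathbf S]\,/\,\mathbb E[1+h_2\mid\mathbf S]$. The same holds with the indices exchanged. So $\lambda_{\mathcal D}$ is smooth in $a$, depends only on $(\sigma,\tau,\kappa)$, and is unchanged when all three bits are negated.

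By Lemma 18, the products held by $\mathbf R$ are independent of $(\sigma,\tau,\kappa)$ under $f_0$. Under $g_{\mathcal D}$, they therefore remain independent of these bits and keep the same law. So the law of $\mathbf R$ is determined by that of $(\tau,\kappa)$. By the symmetry under negation, this is determined by the mean of $\alpha$. It suffices to find two DAGs with equal means of $\alpha$ and different means of $\beta$.

**Choice of DAGs.** Let $u_j(\mathcal D)=\mathbb E[\alpha\mid\mathrm{Pa}(X_j,\mathcal D)\cap\mathbf W]$. By (4), these functions lie in the plane spanned by $\alpha$ and $\beta$. Expanding (3) gives

$$\lambda_{\mathcal D'}-\lambda_{\mathcal D}=\sum_{j=1}^2a_j\big(u_j(\mathcal D)-u_j(\mathcal D')\big)+O(|a|^2).\tag{5}$$

Passing from $\mathcal D_1$ to $\mathcal D_1^*$ changes $u_1$ from $0$ to $\alpha$ and leaves $u_2$ unchanged. Passing from $\mathcal D_2$ to $\mathcal D_2^*$ leaves $u_1$ unchanged and changes $u_2$ from $\beta/2$ to $\alpha$, because $\mathbf P_2$ holds $\sigma$ and $\kappa$ but not $\tau$.

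For $\mathcal D\in\{\mathcal D_1,\mathcal D_1^*\}$ and $\mathcal D'\in\{\mathcal D_2,\mathcal D_2^*\}$, consider

$$\det\big(u_1(\mathcal D)-u_1(\mathcal D'),\;u_2(\mathcal D)-u_2(\mathcal D')\big)$$

in the basis $(\alpha,\beta)$. By bilinearity, the alternating sum of these four determinants is $\pm\det(\alpha,\alpha-\beta/2)\ne0$. Fix a pair $\mathcal D,\mathcal D'$ whose determinant is not zero.

**Choice of $a$.** Let $\Phi(a)$ be the mean of $(\alpha,\beta)$ under $g_{\mathcal D'}$ minus its mean under $g_{\mathcal D}$. Then $\Phi(0)=0$. By (5), the derivative of $\Phi$ at zero is the Gram matrix of $(\alpha,\beta)$ times the nonsingular matrix just chosen. The Gram matrix is nonsingular because $\mathbb E[\alpha\beta]=1/2$. By the inverse function theorem, some small $a$ has $\Phi(a)=(0,\gamma)$ with $\gamma\ne0$. ∎

## E Proofs for Section 5: Surrogate Outcomes

**Proof of Theorem 8.** Sufficiency follows from Theorem 3 and (2).

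Suppose $\mathbf R$ does not cut $\mathbf Q_1$. Apply Lemmas 17 and 20 with a small $\varepsilon>0$. This gives two models with the same positive $f$ and the same law of $\mathbf R$ in every arm, but different laws of $\mathbf T$. Their laws of $\mathbf I\subseteq\mathbf R$ agree, so their laws of $\mathbf Y$ given $\mathbf I$ differ.

With one treatment $X$, both $\mathbf Q_1$ and $\mathbf Q$ equal $\mathbf N_X$ if $X$ reaches $\mathbf T$, and both are empty otherwise.

Finally, suppose $\mathcal G$ has no partially directed cycle, and let $X$ reach $\mathbf Q_1\subseteq\mathbf A$. Extend the path from $X$ to $\mathbf Q_1$ by a path to $\mathbf T$ as in Definition 1, and erase loops. The result is a proper path that starts with an undirected edge and has no edge pointing back toward $X$. Any edge of $\mathcal G$ directed from a later node of this path to an earlier one would close a partially directed cycle. So the path is possibly causal, and $X$ reaches $\mathbf T$. Hence $\mathbf Q=\mathbf Q_1$. ∎

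**Proof of Proposition 9.** The set $\mathbf O$ is identifying by Theorem 3.

Define $\mathcal M'$ and $\mathbf Q'$ as in Definitions 1 and 2, with $\mathbf Z$ in place of $\mathbf I$. These definitions are monotone, so $\mathcal M\subseteq\mathcal M'$ and $\mathbf Q\subseteq\mathbf Q'$. By Theorem 3, $\mathbf Z$ cuts $\mathbf Q'$ in $\mathcal M'$.

Each node of $\mathbf O\setminus\mathbf Z$ lies in $\mathbf R'$, and so has a path to $\mathbf Q$ that avoids $\mathbf Z\subseteq\mathbf R$. Hence $\mathbf Z$ separates $\mathbf Y$ from $\mathbf O\setminus\mathbf Z$ in $\mathcal M'$. By Lemma 14, the margin of $g_{\mathcal D}$ on the nodes of $\mathcal M'$ factorizes over the cliques of $\mathcal M'$. So $\mathbf Y$ is independent of $\mathbf O\setminus\mathbf Z$ given $\mathbf Z$ under $g_{\mathcal D}$.

It follows that $m_{\mathbf Z}$ is also the conditional mean of $\varphi(\mathbf T)$ given $\mathbf Z\cup\mathbf O$. Therefore $m_{\mathbf O}$ is the conditional mean of $m_{\mathbf Z}$ given $\mathbf O$, and the law of total variance completes the proof. ∎
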